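# The exact Hausdorff rate in the functional limit law for Kaplan–Meier increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deheuvels and Einmahl proved that the set of normalized increments of size $h$ of the Kaplan–Meier process converges to a Strassen set. We find an asymptotic equivalent, constant included, for the Hausdorff distance between the two sets. Suppose that the lifetime density is positive and that it and the censoring distribution function are Hölder continuous near the interval considered. Let $h\to0$ with $nh/(\log n)^{7/3}\to\infty$. Then, for standardized increments, the distance is equivalent in probability to $\kappa_0(\log(1/h))^{-2/3}$, uniformly in $h$, where $\kappa_0\approx1.02$ is given explicitly through an Airy eigenvalue. An almost sure equivalent is obtained when also $\log(1/h)/\log\log n\to\infty$. The exponent $7/3$ cannot be lowered. The constant measures the largest hole that the increments leave in the Strassen set. The functional Santaló inequality shows that their excursions outside the set are asymptotically no larger.

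## 1. Statistical background and main results

Let $X_1,X_2,\dots$ be i.i.d. lifetimes with distribution function $F$. Let $Y_1,Y_2,\dots$ be i.i.d. censoring times, independent of the lifetimes, with a possibly defective distribution function $G$. One observes $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbb 1_{\{X_i\le Y_i\}}$ for $i\le n$. Write $(Z_{i,n},\delta_{i,n})$ for the ordered data, with uncensored observations placed first in ties. The estimators of Kaplan and Meier (1958) are

$$F_n(x)=1-\prod_{Z_{i,n}\le x}\Big(1-\frac{\delta_{i,n}}{n-i+1}\Big),\qquad G_n(x)=1-\prod_{Z_{i,n}\le x}\Big(1-\frac{1-\delta_{i,n}}{n-i+1}\Big).$$

Put $\alpha_n=n^{1/2}(F_n-F)$. The random error of local estimators built on $F_n$ is governed by the increments

$$\xi_n(h,x;s)=\alpha_n(x+hs)-\alpha_n(x),\qquad 0\le s\le1 .$$

Deheuvels and Einmahl (2000), cited below as DE, found the limit of the set of these functions after normalization. We determine how far the set is from its limit.

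Fix $0<a'<a<b<b'$, with $b'$ smaller than the upper endpoints of $F$ and $G$. Let $\Psi$ be a continuous positive weight on $[a',b']$, and let $\Psi_n\ge 0$ be an estimator of it. Set

$$M=\sup_{a\le x\le b}\Psi(x),\qquad \Delta_n=\sup_{a\le x\le b}|\Psi_n(x)/\Psi(x)-1|.$$

Throughout, $L=\log(1/h)$ and $\log_2n=\log\log n$. The bandwidth $h$ ranges over a nonrandom interval $[h_n',h_n'']$. Our assumptions are drawn from the following list.

- **(F1)** $F(0)=G(0)=0$.
- **(F2)** On $[a',b']$, $F$ and $G$ are continuous, and $F$ has a continuous positive derivative $f$.
- **(F3)** The sum $\omega(t)$ of the moduli of continuity of $f$, $G$ and $\Psi$ on $[a',b']$ is $o((\log(1/t))^{-8/3})$ as $t\downarrow0$.
- **(B1)** $h_n''\to0$ and $nh_n'/\log n\to\infty$.
- **(B2)** $nh_n'/(\log n)^{7/3}\to\infty$.
- **(C1)** $\Delta_n\to0$.
- **(C2)** $(\log n)^{2/3}\Delta_n\to0$.

Hölder continuity of any order implies (F3). We treat two settings in parallel.

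- **(P)** $\ell_n=0$, and random quantities converge in probability.
- **(S)** $\ell_n=\log_2n$, $\ \log(1/h_n'')/\log_2n\to\infty$, and random quantities converge almost surely.

The mode of convergence applies to (C1) and (C2) as well as to the conclusions. An event holds *ultimately* if its probability tends to 1 in (P), and if it holds almost surely for all large $n$ in (S).

The rate is built from one special function. Let $\Gamma(q)$ be the largest eigenvalue of the Airy problem

$$\tfrac12\psi''(x)+qx\psi(x)=\Gamma\psi(x),\qquad \psi(-1)=\psi(1)=0 .\tag{1.1}$$

For $|m|<1$, $E\ge E_0:=\pi^2/8$ and $y>0$, define

$$J(m)=\sup_{q}\{qm-\Gamma(q)\},\qquad A(E)=\int_0^1(E-J(m))_+^{1/2}\,dm,$$

$$\chi(y)=\max_{E\ge E_0}\Big\{\tfrac32(2A(E))^{2/3}-\frac{E}{2y^2}\Big\}.\tag{1.2}$$

By Lemma 2.1, $\chi$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $\kappa$ be its inverse, and put

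$$\rho(h,\ell)=(L+\ell)^{-2/3}\,\kappa\Big(\frac{\ell}{(L+\ell)^{1/3}}\Big),\qquad \kappa_0=\kappa(0)=\min_{E>E_0}\frac{(E/3)^{1/2}}{(2A(E))^{1/3}}.\tag{1.3}$$

Numerically $\kappa_0\approx1.02$. This value is not used in the proofs.

We begin with a consequence for density estimation. Let $\mathbb K$ be the class of left-continuous kernels $K$ that vanish outside $(0,1]$ and have finite total variation $V(K)$ on $\mathbb R$. The normalized maximal random error of the kernel estimator of $f$ is

$$T_n^\pm(h,K)=\Big\{\frac{nh}{2(L+\ell_n)}\Big\}^{1/2}\sup_{a\le x\le b}\pm\Big\{\Psi_n(x)\frac{1-G(x)}{f(x)}\Big\}^{1/2}\int\frac1hK\Big(\frac{t-x}h\Big)\,d(F_n-F)(t).$$

**THEOREM 1.1.** *In either setting, assume* (F1)–(F3), (B1), (B2) *and* (C2). *For every $\eta>0$, ultimately,*

$$\big|T_n^\pm(h,K)-M^{1/2}\|K\|_2\big|\le(1+\eta)M^{1/2}V(K)\rho(h,\ell_n)$$

*simultaneously for all $h\in[h_n',h_n'']$ and all $K\in\mathbb K$.*

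The first-order term is that of Diehl and Stute (1988) and of Theorem 1.1 in DE. Giné and Guillou (2001) gave bounds on adaptive intervals, and Ouadah (2013) gave uniform-in-bandwidth laws in probability. Theorem 1.1 bounds the remainder even when both kernel and bandwidth are chosen from the data. We do not claim that the bound is optimal for a fixed kernel.

We now turn to the functional law. Let $\|\cdot\|$ be the sup-norm on $[0,1]$, and let $\operatorname{dist}$ and $\mathcal D$ be the associated point-to-set and Hausdorff distances. Let $\mathbb H$ be the Hilbert space of absolutely continuous $g$ with $g(0)=0$ and $|g|^2=\int_0^1\dot g^2<\infty$. The Strassen sets are $\mathcal S_M=\{g\in\mathbb H:|g|^2\le M\}$ and $\mathcal S=\mathcal S_1$. Define

$$\mathcal K_n(h,\ell)=\Big\{\frac{\xi_n(h,x;\cdot)}{\{2h(L+\ell)\}^{1/2}}\Big\{\Psi_n(x)\frac{1-G(x)}{f(x)}\Big\}^{1/2}:a\le x\le b\Big\}.$$

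The set studied in DE is $\mathcal K_n(h_n,\log_2n)$. The radius of the largest hole that a set $\mathcal B$ leaves in $\mathcal S_M$ is

$$\mathcal R(\mathcal B)=\sup_{g\in\mathcal S_M}\operatorname{dist}(g,\mathcal B)\le\mathcal D(\mathcal B,\mathcal S_M).$$

The following theorem is our main result.

**THEOREM 1.2.** *In either setting, assume* (F1)–(F3), (B1), (B2) *and* (C2). *Then*

$$\sup_{h_n'\le h\le h_n''}\Big|\frac{\mathcal D(\mathcal K_n(h,\ell_n),\mathcal S_M)}{M^{1/2}\rho(h,\ell_n)}-1\Big|\longrightarrow0 .\tag{1.4}$$

*The same holds with $\mathcal R(\mathcal K_n(h,\ell_n))$ in the numerator.*

It follows from an estimate that needs no smoothness beyond that assumed in DE. Put

$$\bar\omega(h)=\omega(\exp(-L^{1/4})),\qquad e_n(h)=\bar\omega(h)+\frac{\log n}{(nhL)^{1/2}} .$$

**THEOREM 1.3.** *In either setting, assume* (F1), (F2), (B1) *and* (C1). *There is a constant $C$ such that, for every $\eta>0$, ultimately*

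$$\big|\mathcal D(\mathcal K_n(h,\ell_n),\mathcal S_M)-M^{1/2}\rho(h,\ell_n)\big|\le\eta\rho(h,\ell_n)+C\{e_n(h)+\Delta_n\}\tag{1.5}$$

*for all $h\in[h_n',h_n'']$. The same holds for $\mathcal R(\mathcal K_n(h,\ell_n))$.*

**REMARK 1.1.** (i) Under (B1), $\rho(h,\ell_n)$ and $e_n(h)$ tend to 0 uniformly in $h$. (For $e_n$, consider $h\le n^{-1/2}$ and $h>n^{-1/2}$ separately.) Also, $\mathcal K_n(h,\ell)$ is a scalar multiple of $\mathcal K_n(h,0)$. Hence Theorem 1.3 contains both Hausdorff convergence statements, (1.24) and (1.25), of Theorem 1.2 in DE. It gives them uniformly in $h$ and without monotonicity assumptions.

(ii) In (P) we have $\rho=\kappa_0L^{-2/3}$, however slowly $h\to0$. In (S), the standard increments of DE split into two ranges:

$$\rho\sim\kappa_0L^{-2/3}\quad\text{if }\frac{L}{(\log_2n)^3}\to\infty,\qquad\qquad \rho\sim\frac{\log_2n}{2L}\quad\text{if }\frac L{(\log_2n)^3}\to0 .$$

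The function $\kappa$ describes the transition. For example, if $h_n=n^{-\gamma}$ with $0<\gamma<1$, Theorem 1.2 gives

$$(\log n)^{2/3}\,\mathcal D(\mathcal K_n(h_n,\log_2n),\mathcal S_M)\to\kappa_0\gamma^{-2/3}M^{1/2}\quad\text{a.s.}$$

(iii) When $L/\log_2n$ has a finite limit, DE show that the sets do not converge almost surely. In that range we sharpen only their statement in probability.

For uncensored data, the first-order law is due to Deheuvels and Mason (1992). Mason (2004) extended it to function-indexed processes. Varron (2008) and Deheuvels and Ouadah (2013) made it uniform in the bandwidth.

Work on rates has followed two lines. The first concerns clustering near $\mathcal S$. The exponent $2/3$ for the Wiener process was established, with unspecified constants, by Grill (1992) and Talagrand (1992); see also Goodman and Kuelbs (1991). The second concerns approximation of one given $g\in\mathcal S$. There, exact constants were found by Csáki (1980), de Acosta (1983), Gorn and Lifshits (1999) and Berthet and Lifshits (2002). The work closest to ours is that of Berthet (1997, 2005, 2010), who developed both lines for uniform empirical increments and identified the critical size $n^{-1}(\log n)^{7/3}$.

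To our knowledge, neither the existence nor the value of $\kappa_0$ was known, even for the uniform empirical process or the Wiener process. Obtaining it requires a small ball estimate that is sharp for the worst centre in $\mathcal S$, where the centre may be irregular and may vary with the radius. It also requires a comparison between holes and outward excursions that loses no constant factor.

Section 2 states these two Gaussian estimates and solves the underlying variational problem. Section 3 gives applications and shows that the exponent in (B2) is optimal. The remaining proofs are in Section 4.

## 2. Gaussian estimates near the boundary of the Strassen set

### 2.1. A variational problem

For $\tau>0$ put

$$\Xi(\tau)=\max_{E\ge E_0}\{3(\tau A(E)/2)^{2/3}-E\},\qquad\text{so that}\qquad\chi(y)=\frac{\Xi(4y^3)}{2y^2}.\tag{2.1}$$

Let $\psi_q$ be the positive eigenfunction in (1.1) with $\int\psi_q^2=1$.

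**LEMMA 2.1.** *The function $J$ is even and smooth on $(-1,1)$, with $J''>0$, $J(0)=E_0$ and $J(1-)=\infty$. The maximum in* (2.1) *is attained at some $E>E_0$. The function $\chi$ is a continuous increasing bijection from $(0,\infty)$ onto $\mathbb R$, and $\kappa(\theta)\sim\theta/2$ as $\theta\to\infty$.*

PROOF. The eigenvalue $\Gamma(q)$ is simple, hence analytic in $q$. It is even, and $\Gamma(0)=-E_0$. Perturbation theory gives $\Gamma'(q)=\int x\psi_q^2\in(-1,1)$. It also gives $\Gamma''>0$, because $x\psi_q$ is not a multiple of $\psi_q$.

Test functions supported near 1 show that $\Gamma(q)/q\to1$ as $q\to\infty$. Thus $\Gamma'$ maps $\mathbb R$ onto $(-1,1)$, with inverse $J'$, and

$$J(\Gamma'(q))=q\Gamma'(q)-\Gamma(q)=\tfrac12\int(\psi_q')^2 .$$

As $q\to\infty$, the law $\psi_q^2dx$ concentrates at 1. Hence $\sup\psi_q\to\infty$, and the last integral tends to infinity.

It follows that $A(E)\asymp E-E_0$ as $E\downarrow E_0$, that $A(E)\le E^{1/2}$, and that $A(E)\sim E^{1/2}$ as $E\to\infty$. The first two facts show that the maximum in (2.1) is attained and interior.

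By (1.2), $\chi$ is finite and convex as a function of $y^{-2}$, hence continuous. It is strictly increasing and tends to $-\infty$ at 0. The bound $A(E)\le E^{1/2}$ gives $\chi(y)\le2y$, and the choice $E=2y^3$ then gives $\chi(y)\sim2y$ as $y\to\infty$. □

For $w\in L^2[0,1]$ define

$$\mathcal G(w)=\sup\Big\{\int_0^1(w\dot m-J(m))\,dt:\ m\in\mathbb H,\ \|m\|<1\Big\}.$$

**LEMMA 2.2.** *Let $\tau>0$.*

(i) *If $\|w\|_2=\tau$, then $\mathcal G(w)\ge\Xi(\tau)$.*

(ii) *There is $w\in C^1[0,1]$, positive on $[0,1)$, with $\|w\|_2=\tau$, $\dot w(0)=w(1)=0$ and $\int_0^1\Gamma(\dot w)=\Xi(\tau)$.*

PROOF. (i) Suppose first that $w\in C^1$ and $w(1)=0$. Then $\int w\dot m=-\int\dot wm$. Approximating $-\Gamma'(\dot w)$ pointwise on $(0,1]$ by admissible functions $m$ that stay away from $\pm1$, we get $\mathcal G(w)\ge\int\Gamma(\dot w)$.

Fix $E>E_0$ and put $\mu=(E-E_0)/\|w\|^2$. For $0\le v\le\|w\|$, let $\nu(v)\in[0,1)$ solve $J(\nu(v))=E-\mu v^2$. Young's inequality gives

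$$\Gamma(\dot w)\ge|\dot w|\,\nu(|w|)-E+\mu w^2 .\tag{2.2}$$

The function $|w|$ passes from $\|w\|$ to 0. Therefore

$$\int_0^1|\dot w|\,\nu(|w|)\,dt\ge\int_0^{\|w\|}\nu(v)\,dv=\mu^{-1/2}A(E).\tag{2.3}$$

The equality holds because both sides are the area of $\{(v,m):v,m\ge0,\ J(m)+\mu v^2\le E\}$. By the arithmetic–geometric mean inequality,

$$\int_0^1\Gamma(\dot w)\ge\mu^{-1/2}A(E)+\mu\tau^2-E\ge3(\tau A(E)/2)^{2/3}-E .\tag{2.4}$$

Maximizing over $E$ proves (i) in this case.

For general $w$, extend $w$ by zero to the right of 1, and extend each admissible $m$ by zero to the left of 0. Take a smooth probability density $k$ with compact support in $(0,1)$, and put

$$w_\zeta(t)=\int w(t+\zeta s)k(s)\,ds,\qquad m_\zeta(t)=\int m(t-\zeta s)k(s)\,ds .$$

Then $\int_0^1w_\zeta\dot m=\int_0^1w\dot m_\zeta$. Since $J$ is convex and minimal at 0, we also have $\int_0^1J(m_\zeta)\le\int_0^1J(m)$. Hence $\mathcal G(w)\ge\mathcal G(w_\zeta)$. Now $w_\zeta$ is smooth, vanishes at 1, and tends to $w$ in $L^2$ as $\zeta\downarrow0$. The continuity of $\Xi$ completes (i).

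(ii) Let $E$ attain the maximum in (2.1), and set $\mu=(A(E)/(2\tau^2))^{2/3}$. The first-order condition reads $A'(E)=\mu^{1/2}$, where

$$A'(E)=\tfrac12\int_0^{m_E}(E-J(m))^{-1/2}dm,\qquad J(m_E)=E .$$

Solve

$$\dot m=2\mu w,\qquad\dot w=-J'(m),\qquad m(0)=0,\qquad w(0)=\{(E-E_0)/\mu\}^{1/2}.$$

Along the solution, $J(m)+\mu w^2=E$. Thus $w$ decreases and first vanishes at time

$$\int_0^{m_E}\frac{dm}{2\mu w}=\mu^{-1/2}A'(E)=1 .$$

Likewise $\int_0^1w^2dt=A(E)/(2\mu^{3/2})=\tau^2$. For this $w$, equality holds throughout (2.2)–(2.4). □

### 2.2. The least likely small ball and the probability of escape

Let $W$ be a standard Wiener process. The next theorem, proved in Section 4, shows that one function controls both halves of the Hausdorff distance.

**THEOREM 2.1.** *Fix $y>0$, and put $\lambda=(2\Lambda)^{1/2}$ and $r=y\Lambda^{-2/3}$. As $\Lambda\to\infty$,*

$$\log\inf_{g\in\mathcal S}\mathbb P(\|W/\lambda-g\|\le r)=-\Lambda+(\chi(y)+o(1))\Lambda^{1/3},\tag{2.5}$$

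$$\log\mathbb P(\operatorname{dist}(W/\lambda,\mathcal S)>r)\le-\Lambda-(\chi(y)+o(1))\Lambda^{1/3}.\tag{2.6}$$

We do not assert equality in (2.6).

## 3. Applications

### 3.1. Local functionals and kernel estimators

Functional laws are applied by maximizing a functional over the set of increments. Theorem 1.2 gives the exact worst-case error of this procedure.

**COROLLARY 3.1.** *Under the assumptions of Theorem 1.2, uniformly in $h\in[h_n',h_n'']$,*

$$\frac1{\rho(h,\ell_n)}\sup_\Phi\Big|\sup_{\mathcal K_n(h,\ell_n)}\Phi-\sup_{\mathcal S_M}\Phi\Big|\longrightarrow M^{1/2},$$

*where $\Phi$ ranges over the functionals that are 1-Lipschitz for the sup-norm.*

PROOF. The supremum over $\Phi$ is at most the Hausdorff distance. The choices $\Phi=\operatorname{dist}(\cdot,\mathcal S_M)$ and $\Phi=\operatorname{dist}(\cdot,\mathcal K_n(h,\ell_n))$ show that the two are equal. □

PROOF OF THEOREM 1.1. The functional $\Phi(g)=\mp\int_{[0,1]}g\,dK$ is $V(K)$-Lipschitz. By integration by parts, its supremum over $\mathcal K_n(h,\ell_n)$ is $T_n^\pm(h,K)$. On $\mathbb H$ it equals $\pm\int K\dot g$, so its supremum over $\mathcal S_M$ is $M^{1/2}\|K\|_2$. Apply Corollary 3.1. □

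### 3.2. The lower bound on the bandwidth

**PROPOSITION 3.1.** *Under the assumptions of Theorem 1.3, let $h_n'=h_n''=h_n$ with $nh_n/(\log n)^{7/3}\to0$. Then $\mathcal D(\mathcal K_n(h_n,\ell_n),\mathcal S_M)/\rho(h_n,\ell_n)\to\infty$.*

PROOF. Here $L\sim\log n$ and $\rho\sim\kappa_0L^{-2/3}$. Suppose $\Delta_n\le1$. Since $F_n$ is nondecreasing, every $u\in\mathcal K_n(h_n,\ell_n)$ satisfies $u(s)\ge-vs$, where $v=C(nh_n/L)^{1/2}\to\infty$.

Put $t=M/(4v^2)$ and $g(s)=-(M/t)^{1/2}\min(s,t)$. Then $g\in\mathcal S_M$ and $u(t)-g(t)\ge M/(4v)$. Finally, $v\rho\to0$. □

The order $(L/nh)^{1/2}$ of this obstruction is the one found by Berthet (2010) for uniform samples.

## 4. Proofs

### 4.1. Notation and known facts

Dividing $\Psi$ and $\Psi_n$ by $M$, we assume $M=1$. The letter $C$ denotes constants that depend only on $F,G,\Psi$ and the intervals. Probabilities are outer probabilities where necessary.

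Let $H^{(1)}(x)=\mathbb P(Z_1\le x,\delta_1=1)$, let $H_n^{(1)}$ be its empirical version, and put $U_n=n(H_n^{(1)}-H^{(1)})$. On $[a',b']$, $H^{(1)}$ has the continuous positive density $\varphi=f(1-G)$. Write

$$\Omega(u,t)=\sup\{|u(x)-u(x')|:x,x'\in[a',b'],\ |x-x'|\le t\}.$$

**FACT 4.1** [Lehec (2009), Theorem 2, extending Artstein-Avidan, Klartag and Milman (2004)]. Let $\phi_1,\phi_2\ge0$ be Borel functions on $\mathbb R^d$ with $\phi_1(x)\phi_2(z)\le e^{-\langle x,z\rangle}$ for all $x,z$. If $\phi_1$ has barycentre 0, then $\int\phi_1\int\phi_2\le(2\pi)^d$.

**FACT 4.2** [Csörgő and Révész (1981), Lemma 1.2.1]. For $0<t\le1$ and $v>0$, we have $\mathbb P(\Omega(W,t)>vt^{1/2})\le Ct^{-1}e^{-v^2/3}$.

**FACT 4.3** [Komlós, Major and Tusnády (1975), combined with Fact 4.1 of DE]. For $N\le n$ and $n\ge2$, one can construct $U_N$ together with a Wiener process $W^0$ so that, with probability at least $1-n^{-2}$,

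$$\sup_x\big|U_N(x)-N^{1/2}\{W^0(H^{(1)}(x))-H^{(1)}(x)W^0(1)\}\big|\le C\log n .$$

**FACT 4.4** [Montgomery-Smith (1993)]. For partial sums $S_j$ of i.i.d. random vectors and a measurable seminorm, $\mathbb P(\max_{j\le N}\|S_j\|>30v)\le9\,\mathbb P(\|S_N\|>v)$.

**FACT 4.5** [Gill (1980), Földes and Rejtő (1981), Gu and Lai (1990); see (4.14) and (4.20) of DE]. On $[a',b']$ we have $dF_n=dH_n^{(1)}/(1-G_{n-})$ almost surely. The quantity $\beta_n=n^{1/2}\sup_{x\le b'}|G_n(x)-G(x)|$ is bounded in probability and is almost surely $O((\log_2n)^{1/2})$.

For $g\in\mathbb H$ write $\langle g,W\rangle=\int\dot g\,dW$, and put

$$\mathcal Z_\varepsilon(g)=\mathbb E\big[e^{\langle g,W\rangle};\ \|W\|\le\varepsilon\big].$$

This function is even and convex, hence nondecreasing along rays from 0. The Cameron–Martin formula and the classical small ball estimate give

$$\mathbb P(\|W-g\|\le\varepsilon)=e^{-|g|^2/2}\mathcal Z_\varepsilon(g),\qquad\mathcal Z_\varepsilon(g)\ge\mathcal Z_\varepsilon(0)\ge e^{-2/\varepsilon^2},\tag{4.1}$$

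the last inequality holding for small $\varepsilon$.

### 4.2. Proof of (2.5)

We first record the Feynman–Kac upper bound for one smooth centre; compare Gorn and Lifshits (1999). In this subsection $T=\varepsilon^{-2}$ and $B_t=W(\varepsilon^2t)/\varepsilon$.

**LEMMA 4.1.** *Let $g\in\mathbb H\cap C^2[0,1]$ with $\dot g(1)=0$. If $\varepsilon\to0$ and $\lambda\varepsilon^3\to\tau$, then*

$$\limsup\varepsilon^2\log\mathcal Z_\varepsilon(\lambda g)\le\int_0^1\Gamma(\tau\ddot g).$$

PROOF. We have $\langle\lambda g,W\rangle=-\lambda\varepsilon^3\int_0^T\ddot g(t/T)B_t\,dt$. Approximate $-\tau\ddot g$ within $\eta$ by a step function with values $q_0,\dots,q_{k-1}$ on $k$ equal intervals. On $\{\|W\|\le\varepsilon\}$ this changes the exponent by at most $2\eta T$ for small $\varepsilon$.

The Dirichlet semigroup with potential $q_jx$ has norm $e^{t\Gamma(q_j)}$ on $L^2(-1,1)$ at time $t$. Also, $B_1$ has a bounded density. By the Markov property at time 1, the modified expectation is $O(\exp\{Tk^{-1}\sum_j\Gamma(q_j)\})$. Since $\Gamma$ is even and 1-Lipschitz, we may let $\eta\downarrow0$. □

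The lower bound must hold for all centres at once. We use a change of measure whose mean is prescribed exactly.

**LEMMA 4.2.** *Let $m\in\mathbb H$ with $\|m\|<1$, and let $\eta>0$. For all small $\varepsilon$, all $g\in\mathbb H$, and all $u\in\mathbb H$ with $\|u-m\|\le\eta$,*

$$\log\mathcal Z_{(1+2\eta)\varepsilon}(g)\ge\varepsilon\langle g,u\rangle-\tfrac12\varepsilon^2|u|^2-\varepsilon^{-2}\Big\{\int_0^1J(m)+\eta\Big\}.\tag{4.2}$$

PROOF. Fix an integer $k$. Put $t_j=jT/k$, $m_j=m(j/k)$, $q_j=J'(m_j)$ and $\psi_j=\psi_{q_j}$. Define the ground-state transform

$$\frac{dQ}{d\mathbb P}=\mathbb 1_{\{\|W\|<\varepsilon\}}\prod_{j=0}^{k-1}\frac{\psi_j(B_{t_{j+1}})}{\psi_j(B_{t_j})}\exp\int_{t_j}^{t_{j+1}}(q_jB_t-\Gamma(q_j))\,dt .$$

By the Feynman–Kac formula, $Q$ is a probability. The $\psi_j$ have simple zeros at $\pm1$, so each $\psi_{j-1}/\psi_j$ is bounded. Hence the product of the ratios is bounded independently of $T$.

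Under $Q$, on $[t_j,t_{j+1}]$, the process $B$ is the ergodic diffusion on $(-1,1)$ with drift $\psi_j'/\psi_j$. Its invariant law $\psi_j^2dx$ has mean $m_j$. By induction on $j\ge1$, the law of $B_{t_j}$ tends to $\psi_{j-1}^2dx$ in total variation as $T\to\infty$. Markov kernels contract total variation, so

$$\limsup_{T\to\infty}\ \sup_{t_j\le t\le t_{j+1}}|\mathbb E_QB_t-m_j|\le\int|\psi_{j-1}^2-\psi_j^2|\qquad(j\ge1).$$

The right side is uniformly small for large $k$. On the first block, $\mathbb E_QB_t=0=m_0$ by symmetry.

We also have $|q_j|\le J'(\|m\|)$ and $q_jm_j-\Gamma(q_j)=J(m_j)$. Take $k$ large and then $\varepsilon$ small. The mean $\bar w(t)=\mathbb E_QW(t)$ and the relative entropy $\operatorname{Ent}(Q)=\mathbb E_Q\log(dQ/d\mathbb P)$ then satisfy

$$\|\bar w-\varepsilon m\|\le\eta\varepsilon,\qquad\varepsilon^2\operatorname{Ent}(Q)\le\int_0^1J(m)+\eta .$$

Since $dQ/d\mathbb P$ is bounded, $g\mapsto\mathbb E_Q\langle g,W\rangle$ is a bounded linear form on $\mathbb H$. Hence $\bar w\in\mathbb H$, and $\bar w$ represents this form.

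Let $Q'$ be the translate of $Q$ by $v=\varepsilon u-\bar w$. It has mean $\varepsilon u$ and is carried by $\{\|W\|\le(1+2\eta)\varepsilon\}$. By the Cameron–Martin formula,

$$\operatorname{Ent}(Q')=\operatorname{Ent}(Q)+\langle v,\bar w\rangle+\tfrac12|v|^2=\operatorname{Ent}(Q)+\tfrac12\varepsilon^2|u|^2-\tfrac12|\bar w|^2 .$$

Jensen's inequality gives $\log\mathcal Z_{(1+2\eta)\varepsilon}(g)\ge\mathbb E_{Q'}\langle g,W\rangle-\operatorname{Ent}(Q')$, and (4.2) follows. □

**LEMMA 4.3.** *If $\varepsilon\to0$ and $\lambda\varepsilon^3\to\tau\in(0,\infty)$, then*

$$\varepsilon^2\inf_{|g|\ge\lambda}\log\mathcal Z_\varepsilon(g)=\varepsilon^2\inf_{|g|=\lambda}\log\mathcal Z_\varepsilon(g)\longrightarrow\Xi(\tau).$$

PROOF. The infima agree by monotonicity along rays. For the upper bound, apply Lemma 4.1 with $\dot g=w/\tau$, where $w$ is given by Lemma 2.2(ii).

For the lower bound, take a sequence $\varepsilon\to0$ and unit vectors $g_\varepsilon$. Passing to a subsequence, we may assume that $g_\varepsilon\to g$ weakly in $\mathbb H$, and hence uniformly.

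Fix $m$ and $\eta$ as in Lemma 4.2, and fix $N>0$. Apply that lemma to $\lambda g_\varepsilon$, with $\varepsilon/(1+2\eta)$ in place of $\varepsilon$ and with $u=m+N(g_\varepsilon-g)$. This $u$ is bounded in $\mathbb H$ and is eventually admissible. Letting $\varepsilon\to0$ and then $\eta\downarrow0$ gives

$$\liminf\varepsilon^2\log\mathcal Z_\varepsilon(\lambda g_\varepsilon)\ge\tau\langle g,m\rangle+\tau N(1-|g|^2)-\int_0^1J(m).$$

If $|g|<1$, let $N\to\infty$. If $|g|=1$, take the supremum over $m$. This gives $\mathcal G(\tau\dot g)$, which is at least $\Xi(\tau)$ by Lemma 2.2(i). □

To prove (2.5), put $\varepsilon=\lambda r$. Then

$$\lambda\varepsilon^3=\tau:=4y^3,\qquad\varepsilon^{-2}=\Lambda^{1/3}/(2y^2).\tag{4.3}$$

By Anderson's inequality, the infimum in (2.5) may be restricted to $|g|=1$. Now combine (4.1), Lemma 4.3 and (2.1). □

### 4.3. Proof of (2.6)

The link between the two halves of Theorem 2.1 is the following form of Fact 4.1. For related uses of that fact in Gaussian concentration, see Fathi (2018).

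**LEMMA 4.4.** *Let $\gamma$ be the standard Gaussian measure on a Euclidean space. Let $D$ and $D'$ be Borel sets at distance at least $r_0$, with $\gamma(D)>0$. If $\bar g$ is the barycentre of $\gamma$ restricted to $D$, then*

$$\gamma(D)\int_{D'}e^{\langle\bar g,z\rangle}d\gamma(z)\le e^{-r_0^2/2}.$$

PROOF. Take

$$\phi_1(x)=\mathbb 1_D(x+\bar g)e^{-|x+\bar g|^2/2},\qquad\phi_2(z)=\mathbb 1_{D'}(z)e^{-|z|^2/2+\langle\bar g,z\rangle+r_0^2/2}.$$

The function $\phi_1$ has barycentre 0. Where the product $\phi_1(x)\phi_2(z)$ is nonzero, it equals $\exp\{-\langle x,z\rangle+(r_0^2-|x+\bar g-z|^2)/2\}$. So Fact 4.1 applies. □

Keep the notation (4.3) and fix $0<\eta<1/2$. Choose an integer $k$ with $\eta k^{1/2}\tau/8-8\ge\Xi(\tau)$. Let $d\sim\Lambda^2$ be a multiple of $k$.

Let $\mathbb H_d\subset\mathbb H$ be the space of polygonal functions with nodes $j/d$, and let $\Pi$ be the orthogonal projection onto $\mathbb H_k$. The interpolant $W_d$ of $W$ has the standard Gaussian law $\gamma$ on $\mathbb H_d$. For large $\Lambda$,

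$$\mathbb P(\|W-W_d\|>\eta\varepsilon)\le2d\,e^{-2d\eta^2\varepsilon^2}\le e^{-2\Lambda}.\tag{4.4}$$

Put $\mathbb B_\varepsilon=\{z\in\mathbb H_d:\|z\|\le\varepsilon\}$ and

$$D=\{x\in\mathbb H_d:|x-z|>\lambda\text{ for all }z\in\mathbb B_\varepsilon\},\qquad D_0=\{x\in D:|\Pi x|\le(1-\eta)\lambda\}.$$

If $W_d\notin D$, then $\operatorname{dist}(W_d,\lambda\mathcal S)\le\varepsilon$. For $g\in\mathbb H_d$ we have $\int_{\mathbb B_\varepsilon}e^{\langle g,z\rangle}d\gamma\ge\mathcal Z_\varepsilon(g)$. We bound the measures of $D_0$ and $D\setminus D_0$ separately.

*The set $D_0$.* We claim that, for large $\Lambda$,

$$|x-z|^2\ge\lambda^2+\tfrac14\eta k^{1/2}\varepsilon\lambda\qquad(x\in D_0,\ z\in\mathbb B_{\varepsilon/2}).\tag{4.5}$$

Let $g=x-z$. Then $|g|>\lambda$, and we may assume $|g|\le2\lambda$. The function $g^\perp=g-\Pi g$ vanishes at the multiples of $1/k$, so $\|g^\perp\|\le2\lambda k^{-1/2}$. Since $|\Pi g|\le(1-\eta)\lambda+k\varepsilon$, we have $|g^\perp|^2\ge\eta\lambda^2$ for large $\Lambda$.

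With $t=\varepsilon k^{1/2}/(4\lambda)\le1$, the point $z+tg^\perp$ lies in $\mathbb B_\varepsilon$. Hence

$$\lambda^2<|g-tg^\perp|^2=|g|^2-(2t-t^2)|g^\perp|^2\le|g|^2-t\eta\lambda^2,$$

which is (4.5). Lemma 4.4 and (4.1) now give

$$\gamma(D_0)\le\exp\{-\Lambda-\tfrac18\eta k^{1/2}\varepsilon\lambda+8\varepsilon^{-2}\}\le\exp\{-\Lambda-\varepsilon^{-2}\Xi(\tau)\}.$$

*The set $D\setminus D_0$.* It is covered by the sets $D_e=\{x\in D:\langle x,e\rangle\ge(1-\eta)^2\lambda\}$, where $e$ runs through a finite net of the unit sphere of $\mathbb H_k$. The net does not depend on $\Lambda$. If $\gamma(D_e)>0$, the barycentre of $D_e$ has norm at least $(1-\eta)^2\lambda$. Lemma 4.4 with $D'=\mathbb B_\varepsilon$, followed by Lemma 4.3, gives

$$\gamma(D_e)\le\exp\{-\Lambda-\varepsilon^{-2}(\Xi((1-\eta)^2\tau)+o(1))\}.$$

Together with (4.4), these estimates bound $\mathbb P(\operatorname{dist}(W,\lambda\mathcal S)>(1+\eta)\varepsilon)$ by an expression of the same form. Replace $y$ by $y/(1+\eta)$ and let $\eta\downarrow0$. This proves (2.6). □

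### 4.4. Increments of the Wiener process

From now on,

$$\Lambda=L+\ell,\quad\lambda=(2\Lambda)^{1/2},\quad\rho=\rho(h,\ell),\quad\sigma=\ell+\Lambda^{1/3},\quad p=\exp(-\ell-L^{1/4}).$$

Call a sequence of pairs $(h,\ell)$, with $\ell\ge0$, *regular* if $L\to\infty$, $\ell/L\to0$ and $\ell\Lambda^{-1/3}\to\theta\in[0,\infty]$. Along such a sequence, $\rho\to0$ and $\rho\ge\kappa_0\Lambda^{-2/3}$.

**LEMMA 4.5.** *Fix a regular sequence and $0<\eta<1$. There is $c>0$ such that, eventually,*

$$\mathbb P(\operatorname{dist}(W/\lambda,\mathcal S)>(1+\eta)\rho)\le\exp(-\Lambda-c\Lambda^{1/3}),\tag{4.6}$$

$$\inf_{g\in\mathcal S}\mathbb P(\|W/\lambda-g\|\le(1+\eta)\rho)\ge\exp(-L+c\sigma).\tag{4.7}$$

*Moreover, for every $k$ there are fixed, distinct, strictly increasing $g_1,\dots,g_k\in\mathcal S$ such that eventually, with the same $c$,*

$$\sup_{0<v\le1}\mathbb P(\|vW/\lambda-g_i\|\le(1-\eta)\rho)\le\exp(-L-c\sigma),\qquad i\le k.\tag{4.8}$$

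PROOF. Inequality (4.6) follows from (2.6) with $y=(1+\eta)\kappa_0$.

For a smooth unit vector $g$, put $\mathcal V(g)=|\dot g(1)|+\int|\ddot g|$. With $s=1/v$, formula (4.1) and integration by parts give

$$\mathbb P(\|vW/\lambda-g\|\le r)=e^{-s^2\Lambda}\mathcal Z_{s\lambda r}(s\lambda g)\le\exp\{-s^2\Lambda(1-2r\mathcal V(g))\}.\tag{4.9}$$

*Case $\theta<\infty$.* Here $\sigma\sim(1+\theta)\Lambda^{1/3}$. Inequality (4.7) follows from (2.5) with $y=(1+\eta/2)\kappa(\theta)$.

For (4.8), let $y=(1-\eta/2)\kappa(\theta)$, $r=y\Lambda^{-2/3}$ and $\tau=4y^3$. Eventually $(1-\eta)\rho\le r$. Fix $\theta_1\in(\chi(y),\theta)$, and take $w$ from Lemma 2.2(ii). Let $g_i$ be the unit vector whose derivative is a positive multiple of $w(t)+\zeta_i(1-t)$, with distinct $\zeta_i>0$. The $g_i$ are distinct because $\dot w(0)=0$. If the $\zeta_i$ are small, then $\int\Gamma(\tau\ddot g_i)<2y^2\theta_1$.

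Along any sequence with $1\le s^2\le1+\Lambda^{-1/2}$, Lemma 4.1 eventually bounds the probability in (4.9) by $\exp(-\Lambda+\theta_1\Lambda^{1/3})$. For larger $s$, the inequality in (4.9) gives the smaller bound $\exp(-\Lambda-\Lambda^{1/2}+O(\Lambda^{1/3}))$. This proves (4.8), with $c$ independent of $k$.

*Case $\theta=\infty$.* Here $\sigma\sim\ell$ and $\rho\sim\ell/(2\Lambda)$. Since $\|g\|\le1$ on $\mathcal S$, the ball in (4.7) contains the ball of radius $\eta\rho/2$ centred at $\{1-(1+\eta/2)\rho\}g$. By (4.1) and monotonicity in the radius, the logarithm of its probability is at least

$$-\Lambda\{1-(1+\eta/2)\rho\}^2-O(1+\Lambda/\ell^2)=-\Lambda+(1+\eta/2+o(1))\ell .$$

This gives (4.7). For (4.8), take $\dot g_i$ proportional to $1+\zeta_it$, with the $\zeta_i$ so small that $\mathcal V(g_i)\le1+\eta/2$. Then use (4.9) with $r=(1-\eta)\rho$. □

Put $W_x(s)=h^{-1/2}\{W(x+hs)-W(x)\}$ and

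$$\mathcal W(h,\ell)=\{\Psi(x)^{1/2}W_x/\lambda:a\le x\le b\}.$$

**PROPOSITION 4.1.** *For each $\eta>0$ there is $\eta_0>0$ with the following property. If $L\ge1/\eta_0$ and $0\le\ell\le\eta_0L$, then with probability at least $1-p$,*

$$(1-\eta)\rho-C\bar\omega(h)\le\mathcal R(\mathcal W(h,\ell))\le\mathcal D(\mathcal W(h,\ell),\mathcal S)\le(1+\eta)\rho+C\bar\omega(h).\tag{4.10}$$

PROOF. A sequence of counterexamples with $\eta_0\to0$ would have a regular subsequence. It therefore suffices to show that, along a regular sequence and for small $\eta$, (4.10) with $2\eta$ in place of $\eta$ fails with probability $o(p)$.

Let $\mathcal X$ be a grid in $[a,b]$ of mesh $hL^{-2}$. It has at most $CL^2e^L$ points. By Fact 4.2, outside an event of probability $Ch^2=o(p)$, moving any $x$ to the nearest grid point changes $\Psi(x)^{1/2}W_x/\lambda$ by at most $C(L^{-1}+\bar\omega(h))$. Note that $L^{-1}=o(\rho)$.

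*Step 1: excursions outside $\mathcal S$.* By (4.6), the probability that $\operatorname{dist}(W_x/\lambda,\mathcal S)>(1+\eta)\rho$ for some $x\in\mathcal X$ is at most $CL^2\exp(-\ell-c\Lambda^{1/3})=o(p)$. Multiplication by $\Psi(x)^{1/2}\le1$ does not increase the distance to $\mathcal S$.

*Step 2: all holes are small.* Take a subinterval of $[a,b]$ of length $\exp(-L^{1/4})$ that contains a maximizer of $\Psi$. On it, $1-\Psi^{1/2}\le C\bar\omega(h)$. It contains the left endpoints of at least $\exp(L-L^{1/4})$ nonoverlapping windows $[x,x+h]$, and the corresponding $W_x$ are independent.

The members of $\mathcal S$ are uniformly Hölder of order $1/2$, so $\mathcal S$ contains an $L^{-1}$-net with at most $\exp(CL^3)$ elements. By (4.7), the probability that some element of the net is farther than $(1+\eta)\rho$ from all these $W_x/\lambda$ is at most

$$\exp\{CL^3-\exp(c\sigma-L^{1/4})\}=o(p).$$

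Steps 1 and 2 prove the upper bound in (4.10).

*Step 3: some hole is large.* Fix $k>2/c$, and take $g_1,\dots,g_k$ from Lemma 4.5. Put

$$\mathcal A_i(x)=\{\|\Psi(x)^{1/2}W_x/\lambda-g_i\|\le(1-\eta)\rho\}.$$

It suffices to show that the union of the events $\bigcap_{i\le k}\mathcal A_i(x_i)$ over $(x_1,\dots,x_k)\in\mathcal X^k$ has probability $o(p)$. By independence and (4.8), the tuples with nonoverlapping windows contribute at most $(CL^2e^{-c\sigma})^k=o(p)$.

For any other tuple, an event $\mathcal A_i(x)\cap\mathcal A_j(x')$ occurs with $i\ne j$, $x'=x+th$ and $0\le t<1$. Since $\rho\to0$ and $\Psi(x')/\Psi(x)\to1$ uniformly, this forces

$$\sup_{0\le s\le1-t}|g_j(s)-g_i(t+s)+g_i(t)|=o(1).$$

The left side is continuous in $t$ and positive at $t=0$. Hence eventually $t\ge t_0$, for some $t_0>0$ depending only on $g_1,\dots,g_k$.

As $g_j$ is strictly increasing, $\mathcal A_j(x')$ then implies $W_{x'}(1)-W_{x'}(1-t)\ge c'\lambda$ for a fixed $c'>0$. This increment is independent of $\mathcal A_i(x)$ and has variance at most 1. There are at most $Ck^2L^4e^L$ choices of $(i,j,x,x')$, and $\mathbb P(\mathcal A_i(x))\le e^{-L}$. The total contribution is therefore at most $Ck^2L^4\exp(-c'^2\Lambda)$. This is $o(p)$ because $\ell=o(L)$. □

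### 4.5. Proofs of Theorems 1.3 and 1.2

We pass through the linearized sets

$$\mathcal E_n(h,\ell)=\Big\{\Psi(x)^{1/2}\,\frac{U_n(x+h\,\cdot)-U_n(x)}{\{2nh\Lambda\varphi(x)\}^{1/2}}:a\le x\le b\Big\}.$$

**LEMMA 4.6.** *Let $h\ge1/n$ be sufficiently small.*

(i) *For $N\le n$ and $h^2\le t\le2h$,*

$$\mathbb P\Big(\max_{j\le N}\Omega(U_j,t)>C\{(NtL)^{1/2}+\log n\}\Big)\le Ch^2 .$$

(ii) *Proposition 4.1 holds for $\mathcal E_n(h,\ell)$, with $e_n(h)$ in place of $\bar\omega(h)$ and $2p$ in place of $p$.*

PROOF. Part (i) follows from Facts 4.2–4.4, since $\varphi$ is bounded and $\mathbb P(|W^0(1)|>2L^{1/2})\le2h^2$.

For (ii), use Fact 4.3 with $N=n$. The process

$$W(x)=\int_{a'}^x\varphi(u)^{-1/2}\,dW^0(H^{(1)}(u))$$

has standard Wiener increments, and $dW^0(H^{(1)})=\varphi^{1/2}dW$.

Let $x_j=a+jh\le b$. On $[x_j,x_j+2h]$, the Gaussian martingale $\int_{x_j}^{\,\cdot}(\varphi^{1/2}-\varphi(x_j)^{1/2})\,dW$ has variance at most $Ch\omega(h)^2$. Apply the reflection principle to each of these martingales, and Fact 4.2 to $W$. With probability at least $1-Ch^2$,

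$$\sup_{a\le x\le b}\ \sup_{0\le s\le1}\Big|\int_x^{x+hs}(\varphi^{1/2}-\varphi(x)^{1/2})\,dW\Big|\le C\omega(h)(hL)^{1/2}.$$

Now add the coupling error and the term involving $W^0(1)$. With probability at least $1-Ch^2$,

$$\mathcal D(\mathcal E_n(h,\ell),\mathcal W(h,\ell))\le C\{e_n(h)+h^{1/2}\}.$$

Both $\mathcal R$ and $\mathcal D(\cdot,\mathcal S)$ are 1-Lipschitz for $\mathcal D$. Since $h^{1/2}=o(\rho)$ and $h^2=o(p)$, part (ii) follows. □

PROOF OF THEOREM 1.3. We first show that ultimately, for all $h\in[h_n',h_n'']$,

$$(1-\eta)\rho-Ce_n(h)\le\mathcal R(\mathcal E_n(h,\ell_n))\le\mathcal D(\mathcal E_n(h,\ell_n),\mathcal S)\le(1+\eta)\rho+Ce_n(h).\tag{4.11}$$

Consider setting (S). Call $(n,h)$ admissible if $n$ is large and $h\in[h_n',h_n'']$. For positive integers $k$ and $j$, divide the square $\{k\le\log n<k+1,\ j\le L<j+1\}$ into $j^4$ cells of side $j^{-2}$. In each cell that contains an admissible pair, choose one, $(n_0,h_0)$, with the smallest $n_0$. Every admissible $(n,h)$ in that cell satisfies

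$$0\le n-n_0\le2n_0j^{-2},\qquad|h-h_0|\le2h_0j^{-2}.$$

Apply Lemma 4.6(i) at $(n_0,h_0)$ three times: to $U_{n_0}$ with $t=h_0$, to $U_{n_0}$ with $t=2h_0j^{-2}$, and to the partial sums $U_n-U_{n_0}$ with $t=2h_0$. The normalizations $nh(L+\ell_n)$ vary within the cell by a factor $1+O(j^{-2})$. Hence, with probability at least $1-Ch_0^2$,

$$\mathcal D\big(\mathcal E_n(h,\ell_n),\mathcal E_{n_0}(h_0,\ell_{n_0})\big)\le C\{j^{-1}+e_{n_0}(h_0)\}$$

for all admissible pairs in the cell.

Here $j^{-1}=o(\rho)$, and $e_{n_0}(h_0)\le Ce_n(h)$ by subadditivity of $\omega$. Moreover, $\rho(h,\ell_n)/\rho(h_0,\ell_{n_0})\to1$ uniformly, because $\kappa(\theta)/(1+\theta)$ is continuous and positive on $[0,\infty)$ and has a positive limit.

Now apply Lemma 4.6(ii) at $(n_0,h_0)$ with $\eta/2$. Since $e^{-\ell_{n_0}}\le1/k$, the probability that (4.11) fails somewhere in the cell is at most $Ck^{-1}\exp(-j^{1/4})$. In setting (S), only cells with $k\le e^j$ occur, and

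$$\sum_jj^4e^{-j^{1/4}}\sum_{k\le e^j}\frac1k<\infty .$$

The Borel–Cantelli lemma gives (4.11).

In setting (P), keep $n$ fixed and subdivide only the $L$-axis. The same argument bounds the probability of failure by

$$C\sum_{j\ge\log(1/h_n'')-1}j^2e^{-j^{1/4}}\longrightarrow0 .$$

It remains to return to the Kaplan–Meier process. Put $R_n=1/(1-G_{n-})$ and $R=1/(1-G)$. By Fact 4.5, ultimately $|R_n-R|\le Cn^{-1/2}\beta_n$ on $[a,b']$, and

$$\begin{aligned}&\xi_n(h,x;s)-n^{-1/2}R(x)\{U_n(x+hs)-U_n(x)\}\\&\qquad=n^{-1/2}\int_{(x,x+hs]}(R_n-R(x))\,dU_n+n^{1/2}\int_x^{x+hs}(R_n-R)\,dH^{(1)} .\end{aligned}$$

Since $R_n$ is monotone, integration by parts bounds the first term on the right, in absolute value, by

$$C\{\omega(h)+n^{-1/2}\beta_n\}\,n^{-1/2}\|U_n(x+h\,\cdot)-U_n(x)\| .$$

The second term is at most $Ch\beta_n$ in absolute value.

By (4.11), the members of $\mathcal E_n(h,\ell_n)$ ultimately have sup-norm at most 2. Normalize, use $h\ge1/n$, and replace $\Psi$ by $\Psi_n$. We obtain, ultimately and for all $h\in[h_n',h_n'']$,

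$$\mathcal D(\mathcal K_n(h,\ell_n),\mathcal E_n(h,\ell_n))\le C\{\omega(h)+h^{1/2}\beta_n+\Delta_n\}.$$

In both settings, Fact 4.5 gives $\beta_n\le\log(1/h_n'')\le L$ ultimately. Since $h^{1/2}L=o(\rho)$ and $\omega(h)\le\bar\omega(h)$, the theorem follows from (4.11). □

PROOF OF THEOREM 1.2. For large $n$ we have $\ell_n\le L\le\log n$, so $\rho(h,\ell_n)\ge\kappa_0(2L)^{-2/3}$. Uniformly in $h\in[h_n',h_n'']$, assumptions (F3), (B2) and (C2) give, respectively,

$$L^{2/3}\bar\omega(h)\to0,\qquad L^{2/3}\frac{\log n}{(nhL)^{1/2}}\le\Big\{\frac{(\log n)^{7/3}}{nh_n'}\Big\}^{1/2}\to0,\qquad L^{2/3}\Delta_n\to0 .$$

Divide (1.5), and its analogue for $\mathcal R$, by $\rho(h,\ell_n)$, and let $\eta\downarrow0$. □
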